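# Estimating the Error of the Isotonic Regression from a Vanishing Sample: The Tower Height Is Polylogarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ partially ordered points have unit weights and labels in $[0,1]$. We ask what random fraction of them must be seen to estimate the mean squared error of their isotonic regression within a fixed $\varepsilon$, as $n\to\infty$. A fraction $1/\log^{(h)}n$ suffices on every partial order, where $\log^{(h)}$ is the $h$-fold logarithm and $h=O(\log^6(1/\varepsilon))$. In the worst case $h=\Omega(\log(1/\varepsilon))$ is necessary. The same bounds hold for the distance to monotonicity, for the size of a maximum bipartite matching, and for the earth mover's distance on $n$-point metric spaces of diameter at most one. The upper bound concerns sample size only, not running time.

## 1 Introduction

The error of the isotonic regression measures how well a monotone model can describe a data set [16]. Feelders [6] showed that the regression can be computed separately on the connected components of the violation graph. Its error is therefore a sum over components. If the components have bounded size, such a sum can be estimated from a small random sample, as in Frank's work on counting components [9]. We study arbitrary violation graphs.

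Fitting the sample does not work. If the data consist of disjoint violating pairs, almost every point of a small sample looks monotone.

Let $h(\varepsilon)$ be the least $h$ for which a fraction $1/\log^{(h)}n$ of the data gives expected error at most $\varepsilon$, on all instances with $n$ large. For unit weights, labels in $[0,1]$ and small $\varepsilon$, we prove
$$c\log(1/\varepsilon)\le h(\varepsilon)\le C\log^6(1/\varepsilon)\tag{1}$$
with absolute constants $c,C>0$. Thus $h(\varepsilon)$, the height of the tower of exponentials relating $n$ to the sampling fraction, is determined up to a polynomial. The upper bound uses only the order among the sampled points. The lower bound holds even if the whole order is known. Our estimator comes from a compactness argument, which does not say how large $n$ must be for a given $\varepsilon$.

The closest earlier result is that of Valiant and Valiant [18]: the total variation distance on $n$ points can be estimated from $\Theta(n/\log n)$ samples. This is the earth mover's distance of the uniform metric, and we show that its rate fails for general metrics. Fischer et al. [7] distinguish zero distance to monotonicity from constant distance with $O(\sqrt n)$ labels; see [20] for recent lower bounds. Matching size and the earth mover's distance can be estimated with subquadratically many adaptive comparisons [2, 3], and the distance to monotonicity can be estimated in a stream [1]. These algorithms may inspect all points. Kapralov et al. [12] estimate matching size from sampled edges.

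Our proof decomposes the data into levels, each costing a constant number of exponentials. An energy increment argument would use polynomially many levels in $1/\varepsilon$. The main step, Lemma 7, reduces this to a polylogarithm. Fox [8] obtained a comparable reduction for the graph removal lemma by a different argument.

## 2 The isotonic regression

Let $(X,\preceq)$ be a partial order on $n$ points, and let $g:X\to[0,1]$. The isotonic regression $g^*$ minimizes $\sum_x(f(x)-g(x))^2$ over order-preserving $f$. Put
$$e(g)=\frac1n\sum_x(g^*(x)-g(x))^2.$$
The *distance to monotonicity* $d(g)$ is the least fraction of labels that must be changed to make $g$ order-preserving. The *violation graph* consists of the pairs $x\preceq x'$ with $g(x)>g(x')$.

A *sample of rate $p$* contains each point independently with probability $p$. An estimator, which may be randomized, sees the sampled points with their labels and their order. The *height* $h(\varepsilon)$ of a quantity is the least $h\ge1$ such that, for all large $n$, some estimator with $p=1/\log^{(h)}n$ has expected absolute error at most $\varepsilon$ on every instance. Logarithms are binary.

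We also consider $\nu(G)/n$, where $G$ is a bipartite graph with left side $P$ and right side $Q$, each of size $n$, and $\nu$ is the maximum size of a matching. Here the estimator sees the subgraph induced by a sample of the vertices.

We use two standard facts. First, violation is transitive, and a set of labels can be left unchanged exactly when it contains no violating pair. By the theorems of Dilworth and König, $nd(g)$ is the matching number of the bipartite graph that joins a left copy of $x$ to a right copy of $x'$ for each violating pair.

Second, for $t\in[0,1]$ put
$$\nu_t=\min_{U\text{ upper set}}\Big[\sum_{x\notin U}(g(x)-t)_++\sum_{x\in U}(t-g(x))_+\Big].$$
By duality, $\nu_t$ is the value of a maximum fractional matching on the violating pairs with $g(x)>t>g(x')$, where $x$ has capacity $|g(x)-t|$. The minimum is attained by $\{g^*>t\}$, as in the minimum lower sets algorithm [16]. Integration gives
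$$ne(g)=2\int_0^1\nu_t\,dt.\tag{2}$$

**Lemma 1.** *The heights of $e$ and $d$ at accuracy $\varepsilon$ exceed the height of $\nu/n$ at accuracy $\varepsilon/4$ by at most one.*

**Proof:** Let $q=\lceil8/\varepsilon\rceil$. Since $\nu_t$ is $n$-Lipschitz, replacing (2) by a sum over $q$ values of $t$ changes $e$ by at most $2/q$. So does rounding the capacities down to multiples of $1/q$. Then $q\nu_t$ is the matching number of a graph with $q$ copies of each point on each side, unused copies being isolated. A sample of its vertices at rate $p/2q$ can be generated from a sample of the points at rate $p$. One more logarithm absorbs the factor $2q$. For $d$, use the first fact. □

## 3 Decomposition

Fix an integer $J$. Put $D_j=\log^{(4(J+1-j))}n$ for $0\le j\le J+1$, and $p=1/D_0$. Thus $D_{J+1}=n$, and $D_{j+1}$ is a fourfold exponential of $D_j$.

For each $n$ in an infinite set, let $G$ be a random bipartite graph with an arbitrary distribution. Let $M^*$ be a maximum matching determined by $G$. All objects below are sequences indexed by $n$, and limits are taken along a fixed free ultrafilter. We write $\mathrm{poly}(D)$ for a bound $D^C$, where $C$ may depend on the object but not on $n$.

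Take independent vertex samples $S_1,S_2,\dots$, where $S_i$ has rate $p/2^i$, and independent sources of random coins $\xi_1,\xi_2,\dots$. For a constant $r$, put $S=S_1\cup\dots\cup S_r$. The *data* $\mathcal D_r$ consist of the first $r$ samples and sources, together with $G[S]$. They can be generated from one sample of rate $p$.

- A function on the vertices is *accessible* if, for some $r$, its value at $v$ is determined by $v$, $\mathcal D_r$ and $G[S\cup\{v\}]$.
- A subgraph $H\subseteq G$ is *accessible* if, for some $r$, whether $uv\in H$ is determined by $u,v,\mathcal D_r$ and $G[S\cup\{u,v\}]$. It has *level $j$* if also $\mathbb E\sum_v\deg_H(v)^2\le\mathrm{poly}(D_j)\,n$.
- The *view* of $v$ of radius $R$ in $H$ consists of $v$, the ball $W$ of radius $R$ around $v$ in $H$, the data $\mathcal D_r$, and $G[S\cup W]$.
- A function with values in $[0,1]$ is *$j$-local* if it is determined by views of radius $\mathrm{poly}(D_j)$ in a graph of level $j$.

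A finite union of graphs of level $j$ has level $j$. Enlarging $H$, $r$ and $R$ refines the views. In the lemmas of this section, $j\le J$.

The first lemma estimates averages of local functions. It combines inverse probability weighting [9] with the Chebyshev construction of Wu and Yang [19].

**Lemma 2.** *Let $f$ be $j$-local, defined using $\mathcal D_r$. There are a function $Y$, determined by $\mathcal D_{r+1}$ and zero outside $S_{r+1}$, and a function $\mathrm{err}$ with $\mathbb E\sum_v\mathrm{err}(v)^2=o(n)$, such that*
$$\mathbb E\Big[\Big|\sum_vx_v(Y(v)-f(v))\Big|\ \Big|\ G,\mathcal D_r\Big]\le\sum_vx_v\,\mathrm{err}(v)+o(1)\Big(\sum_vx_v\Big)^{1/2}$$
*for all weights $x_v\in[0,1/D_{j+1}]$ determined by $G$ and $\mathcal D_r$.*

**Proof:** Let $f$ use radius $R$ in $H$, where $\mathbb E\sum_v\deg_H(v)^2\le\Delta n$ and $2\le\Delta\le\mathrm{poly}(D_j)$. By Cauchy–Schwarz, a set of expected size $\beta n$ has a closed neighbourhood of expected size at most $2\sqrt{\beta\Delta}\,n$. Iterate this, starting from the vertices of degree above $(4\Delta/\beta)^{2^R}$. It follows that, in expectation, all but $\beta n$ of the balls of radius $R$ have size at most
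$$(4\Delta/\beta)^{4^R}.\tag{3}$$
Let $p'$ be the rate of $S_{r+1}$. Choose an integer $b\ge1/p'$, at most doubly exponential in $\mathrm{poly}(D_j)$, that bounds all but $o(n)$ of these balls in expectation.

Call a set $W\ni v$ a *candidate* if $|W|\le b$ and all its vertices are within distance $R$ of $v$ in $H[W]$. Let $\partial W$ consist of the vertices outside $W$ that have a neighbour at distance less than $R$ from $v$ in $H[W]$. Only the true ball can have $\partial W=\varnothing$. At most $(b+s)^b$ candidates have $|\partial W|=s$. Indeed, a breadth-first search determines $W$ from fewer than $b$ positive and exactly $s$ negative answers to membership questions.

Put $k=b^5$ and $w=1-p'/k$. With $T_{k-1}$ the Chebyshev polynomial, let
$$\Pi(y)=y\,\frac{T_{k-1}(y/w)}{T_{k-1}(1/w)}=\sum_{i=1}^kc_iy^i.$$
Then $\Pi(1)=1$, $\sum|c_i|\le3^k$, and $|\Pi(y)|\le4y\,2^{-\sqrt{p'k}}$ on $[0,w]$. Put $z_i=1-(1-w^i)/p'\in[0,1-1/k]$ and $\kappa(s)=\sum_ic_iz_i^s$. Then $\mathbb E\,\kappa(\mathrm{Bin}(s,p'))=\Pi(w^s)$.

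Let $f(v,W)\in[0,1]$ be the value that the rule for $f$ gives when $W$ is taken as the ball. Define
$$Y(v)=\sum_{\text{candidates }W\subseteq S_{r+1}}p'^{-|W|}f(v,W)\,\kappa(|\partial W\cap S_{r+1}|).$$
Its conditional mean is $\sum_Wf(v,W)\Pi(w^{|\partial W|})$. For $0<a\le1$ we have $\sum_s(b+s)^b(1-a)^s\le(b^2/a)^{b+1}$. So the candidates with nonempty boundary contribute at most $4\cdot2^{-b^2}b^{8(b+1)}=o(1)$. Counting candidates inside $H[S_{r+1}]$ in the same way gives $|Y|\le B:=2^{b^6}$.

By (3), outside a set of expected size $o(n/B^2)$, the balls of radius $2R$ have size at most some $b_1$ that is triply exponential in $\mathrm{poly}(D_j)$. Put $\mathrm{err}=B+1$ on this exceptional set. Elsewhere let $\mathrm{err}$ be the absolute conditional bias of $Y$. It is $o(1)$ when the ball of radius $R$ has size at most $b$, and it is at most $1+o(1)$ always.

The value $Y(v)$ depends on $S_{r+1}$ only within distance $R$ of $v$. Hence the sum over the nonexceptional vertices has conditional variance at most $b_1B^2D_{j+1}^{-1}\sum x_v$. Finally, $b_1B^2=o(D_{j+1})$. □

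The next lemma is a variant of sparsification by greedy matching on a sample [13].

**Lemma 3.** *Let $U\subseteq P$ and $V\subseteq Q$ be accessible sets. There is a graph $F\subseteq G[U\cup V]$ of level $j+1$ whose loads $\ell(v)=\deg_F(v)/D_{j+1}$ satisfy, conditionally on $G,U,V$,*
$$\mathbb E\,\ell(v)^2\le3,\qquad \Pr(uv\notin F)\le\mathbb E\,\ell(u)+\mathbb E\,\ell(v)\quad\text{for }uv\in G[U\cup V].$$

**Proof:** Thin a fresh sample to a sample $Z$ of rate $\rho=1/D_{j+1}$. Scan the edges of $G[U\cup V]$ in a fixed order. Put $uv\in F$ if the greedy matching on $Z\cup\{u,v\}$ selects $uv$. This event is independent of whether $v\in Z$. Therefore $\mathbb E\,\ell(u)$ is the probability that $u$ is matched in the run on $Z\cup\{u\}$.

An added vertex does not affect a run until it is matched. If $uv\notin F$, the first of $u,v$ to be matched is thus also matched when it alone is added to $Z$. This proves the second inequality.

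Let $uv$ precede $uv'$, and let $\mathcal E$ be the event that both lie in $F$. On $\mathcal E$, neither $v$ nor $v'$ is matched before $uv$ is scanned, whether they are added to $Z\cup\{u\}$ separately or together. So adding $v'$ to $Z$ preserves $\mathcal E$, and $\Pr(\mathcal E)\le\Pr(\mathcal E,\,v'\in Z)/\rho$. At most one $v'\in Z$ has $uv'\in F$. Summing over $v,v'$ gives
$$\mathbb E\deg_F(u)^2\le(1+2/\rho)\,\mathbb E\deg_F(u)\le3/\rho^2.\qquad\square$$

We now pass to the limit. Give the pairs (outcome, vertex) the product of the probability measure and the counting measure divided by $n$. Let $\mu$ be the Loeb measure on the ultraproduct of these spaces [5]. Each side has measure one. Bounded sequences of functions define measurable functions, and their integrals converge. Every bounded measurable function arises in this way up to a null set. A random matching defines a measure-preserving bijection between its left and right ends. We measure sets of its edges by their left ends, and ignore null sets.

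Let $\mathcal A$ be the $\sigma$-algebra generated by the bounded accessible functions, and $\mathcal G_j$ the one generated by the $j$-local functions. Then $\mathcal A\subseteq\mathcal G_0\subseteq\mathcal G_1\subseteq\cdots$. Write $E_j$ for conditional expectation given $\mathcal G_j$.

A function $\varphi$ *respects* $H$ if, for every random matching contained in $H$, almost every edge $uv$ of that matching has $\varphi(u)\le\varphi(v)$. Here $u$ is the left end. This property is preserved by nondecreasing transformations, convex combinations and $L^2$ limits. A *potential of level $j$* is a bounded $\mathcal G_j$-measurable function that respects all graphs of level $j$.

**Lemma 4.** *If a bounded function $\varphi$ respects all graphs of level $j$, then so does $E_j\varphi$.*

**Proof:** Assume $0\le\varphi\le1$. Fix a graph $H$ of level $j$ and a constant $\delta>0$. Enlarge $H$ and $r$ so that some function of the views of a radius $1\le R_0\le\mathrm{poly}(D_j)$ is within $\delta$ of $E_j\varphi$ in $L^2$. Let $\Delta$ be as in Lemma 2.

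Represent $\varphi$ by functions $\varphi_n$. For some $\delta_n\to0$, a maximal matching among the edges of $H$ with $\varphi_n(u)>\varphi_n(v)+\delta_n$ has expected size $o(n)$. Add $\delta_n$ to $\varphi_n$ on $Q$, truncating at one. Reset the left ends of this matching to zero and its right ends to one. Now $\varphi_n(u)\le\varphi_n(v)$ on every edge of $H$.

Let $a_R(v)$ be the conditional expectation of $\varphi_n(v)$ given the view of radius $R$. This is a bounded martingale in $R$. So some $R\in[R_0,R_0+2\Delta D_j]$ has $\|a_{R+2}-a_R\|_2^2=O(1/(\Delta D_j))$. By the best approximation property of conditional expectation, the limit of $a_R$ is within $\delta$ of $E_j\varphi$.

On the event $uv\in H$, the view of $u$ of radius $R+1$ determines the view of $v$ of radius $R$. It is in turn determined by the view of $v$ of radius $R+2$. Let $a'_{uv}$ be the conditional expectation of $\varphi_n(v)$ given this view of $u$. Then $a_{R+1}(u)\le a'_{uv}$, and
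$$\mathbb E\sum_{uv\in H}(a'_{uv}-a_R(v))^2\le\mathbb E\sum_v\deg_H(v)\,(a_{R+2}(v)-a_R(v))^2=o(n)$$
by Cauchy–Schwarz. The same bound holds for the differences $a_{R+1}(u)-a_R(u)$. Hence the limit of $a_R$ respects $H$. Let $\delta\to0$. □

Let $M_j^*$ be the essential union of $M^*\cap H$ over all graphs $H$ of level $j$. The *scale* of an edge of $M^*$ is the least $j$ for which it lies in $M_j^*$, or $\infty$ if there is none.

**Lemma 5.** *Let $\varphi$ be a potential of level $j$. On almost every edge $uv\in M^*$ of scale at least $j+2$,*
$$\operatorname{ess\,sup}(\varphi\mid\mathcal A)(u)\le\operatorname{ess\,inf}(\varphi\mid\mathcal A)(v).$$

**Proof:** Fix a rational $s$. Put $A=P\cap\{\varphi>s\}$ and $B=Q\cap\{\varphi<s\}$. Let $U$ and $V$ be the sets where $A$ and $B$ have positive conditional probability given $\mathcal A$. It suffices to show that almost every edge of $M^*$ in $U\times V$ has scale at most $j+1$.

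Approximate $U,V$ within measure $\delta$ by accessible sets $U',V'$, and apply Lemma 3 to these. Give each edge of $F$ weight $1/(nD_{j+1})$, and let $x$ be the limit measure on edges. Its marginals have density $\ell$, with $\int\ell^2\le3$ on each side.

First, $x(A\times B)=0$. To see this, approximate $A,B$ within $\delta'$ by $j$-local sets $A',B'$. Use fresh coins to keep each edge of $F$ with probability $1/D_{j+1}$. The resulting graph has $\mathbb E\sum\deg^2\le8n$. So $\varphi$ respects it, and finitely many matchings cover all but an arbitrarily small measure of its edges. Its edges in $A\times B$ thus have measure zero, while those in $A'\times B'$ have measure $x(A'\times B')$. Cauchy–Schwarz gives $x(A\times B)=O(\sqrt{\delta'})$, and $\delta'$ is arbitrary.

Second, let $f$ be bounded and $\mathcal G_j$-measurable on one side. Then the marginal of $fx$ on the other side has an $\mathcal A$-measurable density. For $j$-local $f$, this follows from Lemma 2 and Cauchy–Schwarz: the density is within $o(1)$ in $L^1$ of the accessible function $u\mapsto D_{j+1}^{-1}\sum_{uv\in F}Y(v)$. The general case follows by approximation.

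For $f=1_B$, this density vanishes on $A$, and hence on $U$. So $x(U\times B)=0$. Taking $f=1_U$ now gives $x(U\times V)=0$. The total mass of $x$ is therefore $O(\sqrt\delta)$. By Lemma 3, the edges of $M^*$ in $U\times V$ that are missing from $F$ have measure $O(\sqrt\delta)$. Let $\delta\to0$. □

Put $m=\lim\mathbb E\,\nu(G)/n$. Let $m_j$ be the supremum of $\lim\mathbb E\,\nu(H)/n$ over graphs $H$ of level $j$. Call a matching *$j$-local* if it lies in a graph of level $j$ and each vertex's partner is determined by a view of radius $\mathrm{poly}(D_j)$ in that graph. Part (a) below is the usual local augmentation argument [14].

**Lemma 6.** *(a) There are $j$-local matchings of measure arbitrarily close to $m_j$.*

*(b) There is a potential $0\le\varphi\le1$ of level $j$ with $\int_P(1-\varphi)+\int_Q\varphi\le m_j$.*

**Proof:** (a) Take $H$ of level $j$ and a constant $k$. Delete the vertices of degree above a suitable $\Delta'=\mathrm{poly}(D_j)$. Colour the others randomly with $\lceil D_j(\Delta'+1)^{4k}\rceil$ colours. Delete every vertex whose colour is repeated within distance $4k$. In expectation, $o(n)$ vertices are lost.

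Process the colour sequences of length at most $2k$ in order of length. For each, augment along all augmenting paths that show this sequence from their left end. These paths are disjoint. The length of a shortest augmenting path never decreases, and successive shortest paths of equal length are disjoint [10]. So no augmenting path with at most $2k$ vertices remains, and the deficit is at most $n/k$. There are $\mathrm{poly}(D_j)$ rounds, each of constant radius.

(b) For each $H$ of level $j$, König's theorem gives a function with values in $[0,1]$ that respects $H$ and satisfies the inequality. Such functions form a weakly compact subset of $L^2$. These subsets have the finite intersection property. Apply $E_j$ to a common element and use Lemma 4. □

## 4 The upper bound

Fix a level $b$ and a $b$-local matching $N$. A *link* is an edge of $N$ or an unmatched vertex. The links have total measure at most two. Exchanging partners in $N$ preserves $\mu$ and every $\mathcal G_i$ with $i\ge b$, so these $\sigma$-algebras are defined on links.

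In this section a potential also carries two constants $\varphi(\bot)\le\varphi\le\varphi(\top)$, on which transformations act as well. For a link, let $\varphi^+$ be the value at its right vertex, or $\varphi(\top)$ if it has none. Let $\varphi^-$ be the value at its left vertex, or $\varphi(\bot)$ if it has none. For potentials of level at least $b$ we have $\varphi^-\le\varphi^+$. Define the *cost*
$$c(\varphi)=\int(\varphi^+-\varphi^-).$$
For $i\ge b$, the operator $E_i$ commutes with $\varphi\mapsto\varphi^\pm$ and preserves cost. We write $\sup$ and $\inf$ for the essential supremum and infimum conditional on $\mathcal G_b$.

The augmenting paths in $M^*\triangle N$ are disjoint sequences of links. A *step* $\lambda\to\lambda'$ is an edge of $M^*$ from the left vertex of $\lambda$ to the right vertex of $\lambda'$. For a potential $\varphi$ of level $i$, the definition of scale and Lemma 5 give two facts.

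- **(S1)** If $\varphi^-(\lambda)>\varphi^+(\lambda')$, the step has scale exactly $i+1$.
- **(S2)** If the step has scale at least $i+2$, then $\sup\varphi^-(\lambda)\le\inf\varphi^+(\lambda')$.

These facts have a *mirror* symmetry: reverse the paths and replace $(\varphi^+,\varphi^-)$ by $(1-\varphi^-,1-\varphi^+)$.

**Lemma 7.** *Let $K\ge2$ be an integer, and let $\varphi$ be a potential of level $b+5000K^4\le J$ with $\varphi(\bot)=0$ and $\varphi(\top)=1$. The augmenting paths with at most $2^K$ links have measure at most*
$$36K\,c(\varphi)+2^{3-K}.$$

**Proof:** A *segment* is a nonempty run of consecutive links on one of these paths. A *flow* $\pi$ assigns measurable nonnegative weights to segments, and $|\pi|$ is its total mass. The *load* of a link is the total weight of the segments containing it. A flow has *level $i$* if $E_i(\text{load})\le1$. It then also has every level between $b$ and $i$. Put
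$$W(\pi)=\int\Big(2-\frac{\log|\sigma|}{K}\Big)\,d\pi(\sigma),$$
where $|\sigma|$ counts links. Thus $|\pi|\le W(\pi)\le2|\pi|$.

A potential with values in $[0,1]$ *spans* a segment if $\inf\varphi^+=1$ at its first link and $\sup\varphi^-=0$ at its last. Conditional expectation preserves this. Let $B_i$ be the supremum of
$$W(\pi)-36K\,c(\varphi)$$
over flows and potentials of level $i$ such that $\varphi$ spans all segments of $\pi$. Then $B_i$ is nonincreasing and at most four. With $\eta=2^{2-K}$ and $M=4400K^2$, we prove
$$B_{i+K}-\eta\le\frac M{M+1}(B_i-\eta).\tag{4}$$
Applying (4) $(M+1)K$ times gives $B_{b+5000K^4}\le2\eta$. The lemma follows, because its potential spans every whole path.

To prove (4), renumber the levels $i,\dots,i+K$ as $0,\dots,K$, and shift the scales accordingly. Take a flow $\pi$ and a spanning potential $\varphi$ of level $K$. Since $c(\varphi)=\int_0^1c(1_{\varphi>s})\,ds$, we may replace $\varphi$ by a spanning potential $I$ with values in $\{0,1\}$. Write
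$$W=W(\pi),\qquad c=c(I),\qquad \Delta=B_0-(W-36Kc)\ge0,\qquad\delta=\frac1{1000K}.$$

Suppose that $E_0I=\sum_k\theta_k\chi_k+(1-\Theta)\chi$ is a convex combination of $[0,1]$-valued potentials of level $0$, with $\Theta=\sum\theta_k<1$. Then $\chi$ spans $\pi$. If each $\chi_k$ spans a flow $\pi_k$ of level $0$, linearity of cost gives
$$\Delta\ge\sum_k\theta_kW(\pi_k)-\Theta W.\tag{5}$$
We discard a few segments and divide the rest into four classes. Each class is then bounded by (5).

*Ranks.* Put $\psi_K=I$. For $k=K-1,\dots,0$, define
$$\theta_k=\delta2^{k+1-K},\qquad a_k=E_k\psi_{k+1},\qquad\psi_k=(a_k-\theta_k)_+.$$
Each $a_k$ is a potential of level $k$ and cost at most $c$. By averaging, there is $\tau_k\in[2K\theta_k,4K\theta_k]$ with
$$\mu\{a_k^-<\tau_k\le a_k^+\}\le\frac c{2K\theta_k}.\tag{6}$$
Call a link *inner* if $I^-=1$, and *outer* if $I^+=0$. The *rank* of an inner link is the largest $k$ with $a_k^-<\tau_k$. If there is no such $k$, it is a *core* link and has rank $-1$.

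Let $A_k$ be the set of inner links of rank less than $k$. Where $a_k^-\ge\tau_k$, we have $\psi_k^-\ge(1-\frac1{2K})a_k^-$. Downward induction gives
$$E_k1_{A_k}\le\Big(1-\frac1{2K}\Big)^{k-K}\psi_k^-\le2\psi_k^-.$$
Consequently
$$E_k1_{\{\text{rank}=k\}}\le2a_k^-1_{\{a_k^-<\tau_k\}}\le2\tau_k,\qquad E_01_{\{0\le\text{rank}\le k\}}\le16K\theta_k.\tag{7}$$
Call a link of rank $k\ge0$ *bad* if $a_k^+\ge\tau_k$. By (6) and (7), the bad links of each rank have measure at most $4c$. The mirror construction defines ranks, core links and bad links among the outer links.

Discard every segment that contains a link with $I^+\ne I^-$, a bad link, or a link of rank $0$. These sets of links are $\mathcal G_K$-measurable, so the discarded mass is at most their measure. This is at most $9Kc+2^{-K}$.

A remaining segment starts with an inner link at which $a_k^+\ge1-2\delta\ge\tau_k$ for every $k$. This link is not bad, so it is a core link. Likewise the segment ends with an outer core link.

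An *exit* is a step $\lambda\to\lambda'$ from an inner to an outer link. It has scale $K+1$ by (S1), so (S2) applies to $a:=a_{K-1}=E_{K-1}I$. Call the exit *low* if $\inf a^+(\lambda')<\delta$, and *high* if $\sup a^-(\lambda)>1-\delta$. Assign each remaining segment to the first class below that applies. Let $w_1,\dots,w_4$ be the masses of the classes.

*Class 1: some exit is neither low nor high.* The part after this exit is spanned by $E_0\min(a,\delta)/\delta$. The part before it is spanned by $E_0(a-1+\delta)_+/\delta$. Both potentials also span $\pi$. Give each of them weight $\delta$ and a copy of $\pi$. For every segment of the class, take its shorter part and substitute it for the segment in the corresponding copy. This at least halves the length, so (5) gives
$$\Delta\ge\delta w_1/K.$$

*Class 2: some run of inner links contains a core link and ends at a low exit.* Start at the last core link of this run. For this argument, give rank $K$ to the link after the exit. Call a step a *record* if it enters a link whose rank exceeds all ranks since the start.

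Let $\lambda\to\lambda'$ be a record entering rank $k$. Then $k\ge1$. If $k<K$, we have $a_k^-(\lambda)\ge\tau_k>a_k^+(\lambda')$, because $\lambda'$ is not bad. So in all cases the step has scale $k+1$, and (S2) gives
$$\sup a_{k-1}^-(\lambda)\le\inf a_{k-1}^+(\lambda').$$
Call the record *full* if the right side is at least $\theta_{k-1}$. The first record is full, since it leaves a core link. The last is not, since the exit is low.

Take a full record, entering rank $k$, such that the next record is not full. Let that next record leave $\lambda$ and enter rank $k'$. Then $\sup a_{k'-1}^-(\lambda)<\theta_{k'-1}$, so $\lambda$ has rank at least $k'-1$. Its rank is also at most $k$, so $k'=k+1$. It follows that $\sup\psi_k^-(\lambda)=0$, and hence $\sup a_{k-1}^-(\lambda)=0$. The segment between the two records is therefore spanned by $\chi_{k-1}$, where
$$\chi_l=E_0\min(a_l,\theta_l)/\theta_l.$$

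All links of this segment have ranks between $1$ and $k$. Collect these segments for each $k$, and divide their weights by $32K\theta_{k-1}$. Since $\pi$ has level $K$, (7) shows that the result is a flow $\pi_{k-1}$ of level $0$. We have $E_0I=\sum_l\theta_l\chi_l+\psi_0$, with $\Theta\le2\delta$ and $0\le\psi_0\le1-\Theta$. So (5) gives
$$\Delta\ge\frac{w_2}{32K}-2\delta W.$$

*Class 3: some run of outer links follows a high exit and contains a core link.* This is the mirror image of Class 2, and $w_3$ satisfies the same bound.

*Class 4: all other segments.* The first exit is high and the last is low. So some high exit is followed directly by a low one. Between them lie an outer run and an inner run, neither containing a core link. This part is spanned by $E_0\min((a-\delta)_+,\delta)/\delta$. By (7) and its mirror image, dividing the weights of these parts by $32K\delta$ gives a flow of level $0$. Applying (5) with weight $\delta$ gives the same bound for $w_4$.

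Adding up,
$$W/2\le|\pi|\le9Kc+2^{-K}+K\Delta/\delta+96K(\Delta+2\delta W).$$
Since $192K\delta<1/4$, we get $W-36Kc\le\eta+M\Delta$. Substituting the definition of $\Delta$ proves (4). □

**Theorem 1.** *For $0<\varepsilon<1/2$, the heights of $e$, $d$ and $\nu/n$ are at most $C\log^6(1/\varepsilon)$, where $C$ is an absolute constant.*

**Proof:** By Lemma 1, it suffices to treat $\nu/n$. Let $K$ be least with $2^{5-K}<\varepsilon$. Put $T=5000K^4$ and $J=36K^2T$, and suppose that the height exceeds $4(J+1)$. By the minimax theorem, for infinitely many $n$ there is a distribution of $G$ under which every estimator has expected error above $\varepsilon$. Apply Section 3 to these distributions, and put $\gamma_j=m-m_j$.

Take $N$ from Lemma 6(a) at level $b$, and $\varphi$ from Lemma 6(b) at level $b+T$. Write $|N|$ for the measure of $N$, and set $\varphi(\bot)=0$ and $\varphi(\top)=1$. Then
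$$c(\varphi)=\int_P(1-\varphi)+\int_Q\varphi-|N|\le m_{b+T}-|N|.$$
The augmenting paths have measure at least $\gamma_b$. Those with more than $2^K$ links have measure at most $2^{1-K}$. Apply Lemma 7 and let $|N|$ approach $m_b$:
$$\gamma_b\le36K(\gamma_b-\gamma_{b+T})+2^{4-K}.$$
Iterating from $\gamma_0\le1$ gives $\gamma_J\le2^{4-K}+e^{-K}<\varepsilon$.

So some $J$-local matching has measure greater than $m-\varepsilon$. Apply Lemma 2 to the indicator of its left ends, with all weights $1/n$. The estimator $\sum_vY(v)/n$ has limiting expected error less than $\varepsilon$, a contradiction. □

## 5 The lower bound

We now fix a bipartite graph and hide only which of its vertices are *active*. The next lemma combines the shifting construction of Fischer et al. [7], the designs of Nisan and Wigderson [15], and a variant of Špalek's dual polynomial [17].

**Lemma 8.** *There is $c_0>0$ such that, for every large power of two $k$, there are a bipartite graph $F$ on $N\le2^{(\log k)^6}$ vertices and two distributions of the active set with these properties.*

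1. *The distributions agree on every set of $k$ vertices.*
2. *Under the first, the active right vertices can always be matched to active left vertices.*
3. *Under the second, with probability $1-o(1)$ as $k\to\infty$, at least $c_0N$ active right vertices have no active neighbour.*

**Proof:** On $T=\{0,2,3\}\cup\{1,4,\dots,k^2\}$, put $\omega_s=\prod_{t\in T\setminus\{s\}}(s-t)^{-1}$. Then $\sum_s\omega_ss^i=0$ for $0\le i\le k$. Also
$$\Big|\frac{\omega_{j^2}}{\omega_0}\Big|=\frac{12\,k!^2}{(k+j)!\,(k-j)!\,|(j^2-2)(j^2-3)|}=O(j^{-4}).$$
The ratios $|\omega_s/\omega_0|$ for $s=2,3$ are bounded, because $\prod_j|1-s/j^2|$ converges to a nonzero limit. Thus $\sum(1+s)|\omega_s|=O(|\omega_0|)$. Normalizing the positive and negative parts of $\omega$ gives two laws on $\{0,\dots,k^2\}$ with bounded mean and the same first $k$ moments. Call first the one with no mass at zero. The second has mass $\Omega(1)$ there.

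Write $k^2=2^b$, and take a prime $q\in[2b^2,4b^2]$. Choose $k^2$ distinct polynomials of degree at most $b$ over $\mathbb F_q$. Their graphs $L\subseteq\mathbb F_q^2$ have size $q$, and any two share at most $b$ elements.

Let $Z=(\mathbb Z/2q)^{\mathbb F_q^2}$. The *$L$-digit* of $z\in Z$ is $0$ if $\sum_{i\in L}z_i\in[0,q-b)$, is $1$ if this sum lies in $[q,2q-b)$, and is otherwise undefined. An *$L$-pair* is a set $\{z,z+1_L\}$ where $z$ has $L$-digit $0$. These pairs are disjoint and cover a fraction $1-b/q$ of $Z$. Each shows both $L$-digits, but at most one $L'$-digit for every $L'\ne L$.

The left vertices are the points of $Z^b$. The *$L$-word* of a point is its string of $b$ $L$-digits, if all are defined. The right vertices are the *$L$-lines*, for all $L$: products of $b$ $L$-pairs. A line is adjacent to its points. An $L$-line shows every $L$-word once, and at most one $L'$-word for each $L'\ne L$. Since $(1-b/q)^b\ge1/2$, the number of lines is between half the number of points and the number of points.

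Independently for each $L$, draw $s$ from the chosen law and *mark* a uniformly random set of $s$ $L$-words. A point is active if it has a marked word. An $L$-line is active if it shows no marked $L'$-word with $L'\ne L$. The activity of $k$ vertices depends on at most $k$ words for each $L$, so equality of moments gives property 1.

Under the first law, each active $L$-line has a point with a marked $L$-word. No other active line contains this point, which gives property 2.

Under the second law, an $L$-line is active with probability at least $(1-O(k^{-2}))^{k^2}=\Omega(1)$. Independently, with probability $\Omega(1)$, no $L$-word is marked. If both happen, the line has no active point. Taking $k$ independent copies of the graph gives property 3 by Chebyshev's inequality. Finally, $\log N=O(b^5\log b)$. □

A *switch* is a bipartite graph on $s$ vertices, with a set $O$ of $o$ always active *outputs* on one side, and two distributions of the active set, called *on* and *off*. For the subgraph $G$ induced by the active vertices, its *surplus* is
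$$o-\nu(G)+\nu(G-O)\in[0,o].$$
We require the surplus to equal $o$ when on and $0$ when off, each with probability at least $1-c_0/10$. The switch has *leak* $\eta$ if the two laws of the activities seen in a sample of rate $p$ are within total variation distance $\eta$.

**Lemma 9.** *Given a switch with sufficiently small leak $\eta$ and $s\le\eta^{-1/2}$, there is a switch with parameters $s',o',\eta'$ such that*
$$\frac{o'}{s'}\ge\frac{c_0}{10}\cdot\frac os,\qquad s'\le\eta'^{-1/2},\qquad\log\frac1{\eta'}\ge2^{(\log(1/\eta))^{1/7}}.$$

**Proof:** Apply Lemma 8 with the largest $k$ such that $2^{(\log k)^6}\le\eta^{-1/2}$. Replace each vertex of $F$ by an independent copy of the switch. The copy has its outputs on the side of that vertex, and is on exactly when the vertex is active. Join output sets completely along the edges of $F$. Add $2o'$ active left vertices, where $o'=\lfloor c_0No/4\rfloor$, adjacent to all outputs on the right. Half of them are the new outputs. The first distribution of Lemma 8 defines on, and the second defines off.

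A copy with surplus $a$ has a maximum matching that leaves $a$ outputs free: augment a maximum matching of $G-O$. Freeing $t>a$ outputs loses at least $t-a$ edges. So the total matching number is the sum of those of the copies, plus the maximum outer matching in which each copy has its surplus as capacity.

Let $U$ be the right capacity left unused by a maximum such matching in $F$ alone. The new surplus is $o'-\min(2o',U)+\min(o',U)$. It equals $o'$ if $U\le o'$, and $0$ if $U\ge2o'$. If every copy has its intended surplus, then $U=0$ when on, and $U\ge4o'$ with probability $1-o(1)$ when off. Each failing copy changes $U$ by at most $o$. By Chebyshev's inequality, the total change is at most $o'$ with probability $1-o(1)$. So the new graph is a switch.

The two observation laws of a copy can be written as $(1-\eta)\alpha+\eta\alpha_{\rm on}$ and $(1-\eta)\alpha+\eta\alpha_{\rm off}$. The new observation can therefore be generated from a sample of rate $\eta$ of the activities in $F$. By property 1, the leak is at most
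$$\Pr(\mathrm{Bin}(N,\eta)>k)\le(N\eta)^k\le\eta^{k/2}=:\eta'.$$
Together with $s'\le2Ns$, this gives the three bounds. □

**Theorem 2.** *There is $c>0$ such that, for small $\varepsilon$, the heights of $e$, $d$ and $\nu/n$ are at least $c\log(1/\varepsilon)$. For $e$ and $d$, this holds even if the estimator knows the whole partial order.*

**Proof:** Fix $h\ge3$ and let $p\to0$. Take a path on three vertices with the output at one end. Let the middle vertex be always active, and the other end be active exactly when on. This is a switch with leak $p$. Apply Lemma 9 $h$ times, obtaining leaks $\eta_0=p,\eta_1,\dots,\eta_h$. The numbers $y_i=(\log(1/\eta_i))^{1/14}$ satisfy $y_{i+1}\ge2^{y_i}$. Hence $n=\lfloor1/(100\eta_h)\rfloor$ satisfies $\log^{(h-2)}n\ge y_2\ge1/p$. So if a height is at most $h-2$, it provides an estimator at rate $p$ for this $n$.

Let $\gamma<1/2$ be a constant and $n'=\lfloor\gamma^2n\rfloor$. Fill $n'$ vertices with as many independent copies of the last switch as fit, all on or all off, and leave the rest isolated. The two observations are within total variation distance $1/100$. The total number of outputs is $\Omega\ge c_1^hn'$, for an absolute $c_1>0$. The expected total surplus differs by at least $0.8\,\Omega$ between the two cases. So every estimator of the total surplus has expected error at least $\Omega/4$ in one of them.

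Estimates of $\nu(G)$ and $\nu(G-O)$ give an estimate of the surplus. Taking $\gamma=1/3$ proves the claim for $\nu/n$.

For $d$, place left vertices below their right neighbours in the fixed graph. Give label $1$ to active left and inactive right vertices, and label $0$ to the others. Pad with isolated points. The violation graph is $G$, so $nd(g)=\nu(G)$. Relabelling the outputs gives $G-O$.

For $e$, let $E(t)$ be the least sum of squared errors on the $n'$ labelled points, over order-preserving $f\ge t$. As in (2),
$$E(t)=2\int_0^t\sum_x(u-g(x))_+\,du+2\int_t^1\nu_u\,du.$$
So $E'\le2n'$, the function $E'$ is $4n'$-Lipschitz, and $E'(1/2)=|\{g=0\}|-\nu(G)$.

Add $n-n'$ points with label $t$ below all the others. Letting $f$ fall to $t-u$ saves at most $2n'u$ and costs at least $(n-n')u^2$. Hence the enlarged instance has $ne=E(t)+O(\gamma^2n')$. Suppose $e$ can be estimated within $\gamma^4$. The difference quotient between $t=1/2$ and $t=1/2+\gamma$ then estimates $E'(1/2)$ within $O(\gamma n')$. Do this for both $G$ and $G-O$, whose numbers of zero labels differ by the known amount $\Omega$. We obtain the surplus within $O(\gamma n')$. This is impossible when $\gamma$ is a small multiple of $c_1^h$. □

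## 6 Examples

We give two examples with independent observations. In both, the height is the least $h$ for which $n/\log^{(h)}n$ observations give expected error at most $\varepsilon$, on all instances with $n$ large.

As a first example, take an unknown distribution on $X\times\{0,1\}$. Here $X$ is a known finite partial order whose antichains have at most $n$ elements.

**Corollary 1.** *The height of the least error probability of a monotone classifier satisfies (1).*

**Proof:** Monotone classifiers have VC dimension at most $n$. So the least empirical error on $N=O(n/\varepsilon^2)$ observations is within $\varepsilon/2$ of the target in expectation [4]. By König's theorem, this empirical error is a bipartite matching number divided by $N$. By Theorem 1, we need to draw only a fraction $1/\log^{(h)}N$ of these observations. One more logarithm absorbs the factor $N/n$.

For the lower bound, use the uniform distribution on the labelled points of Theorem 2. A sample of rate $p$ can simulate $\lfloor pn/2\rfloor$ independent uniform draws whenever it has that many points, which happens with probability $1-o(1)$. □

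As a second example, take a known cost $c:\{1,\dots,n\}^2\to[0,1]$ and two unknown distributions $\alpha,\beta$, with observations from each. The transport cost $\mathrm{OT}(\alpha,\beta)$ is the least expected cost of a coupling. When $c$ is a metric, it is the earth mover's distance.

**Corollary 2.** *The height of the transport cost satisfies (1). The lower bound holds for metrics whose nonzero distances are $1/2$ and $1$.*

**Proof:** Round $c$ to multiples of $1/q$, where $q=\lceil2/\varepsilon\rceil$, and put $w=q(1-c)$. We use the unfolding of Kao et al. [11]. For $1\le i,j\le q$, take points $(x,i)$ with label $1$ and mass $\alpha(x)/2q$, and separate points $(y,j)$ with label $0$ and mass $\beta(y)/2q$. Put $(x,i)\prec(y,j)$ when $i+j\le w(x,y)+1$.

A minimum vertex cover may be taken to consist of initial segments $i\le a(x)$ and $j\le b(y)$. These form a cover exactly when $a(x)+b(y)\ge w(x,y)$ for all $x,y$. By transport duality and integrality, the least classification error is $(1-\mathrm{OT})/2$. Apply Corollary 1.

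For the lower bound, take the fixed graph of Theorem 2, padded to $n$ vertices, and two extra points. Adjacent vertices have distance $1/2$, and all other distinct points have distance $1$. To draw from $\alpha$, choose a uniform vertex, and replace it by the first extra point unless it is active and on the left. Define $\beta$ likewise with the right side and the second extra point. Then $\mathrm{OT}(\alpha,\beta)=1-\nu(G)/2n$. □

## 7 Conclusion

For unit weights, bounded labels and fixed accuracy, the error of the isotonic regression can be estimated from a vanishing fraction of the data, whatever the violation graph. In the worst case the saving is only an iterated logarithm. The number of iterations lies between $c\log(1/\varepsilon)$ and $C\log^6(1/\varepsilon)$. The exact power of $\log(1/\varepsilon)$ remains open, as does the existence of an efficient estimator of polylogarithmic height.
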